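\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}
\newcommand{\Real}{\mathbb R}
\newcommand{\CalO}{\mathcal O}
\newcommand{\CalK}{\mathcal K}
\newcommand{\BFA}{\mathbf A}
\newcommand{\BFB}{\mathbf B}
\newcommand{\BFI}{\mathbf I}
\newcommand{\BFK}{\mathbf K}
\newcommand{\BFX}{\mathbf X}
\newcommand{\BFZ}{\mathbf Z}
\newcommand{\BFmu}{\boldsymbol{\mu}}
\newcommand{\BFphi}{\boldsymbol{\phi}}
\newcommand{\BFPhi}{\boldsymbol{\Phi}}

\begin{document}

\title{\bf Kernel Packets: A Short and Elementary Proof for Mat\'ern Correlations}
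\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the kernel packet theorem of Chen, Ding and Tuo, which underlies their exact linear-time algorithm for one-dimensional Gaussian process regression. The theorem concerns a Mat\'ern correlation with half-integer smoothness $\nu$. It states that any $2\nu+2$ distinct translates have a linear combination, unique up to a factor, whose support is exactly the interval spanned by their centers. Our proof rests on Taylor's formula for polynomials and Rolle's theorem. The former shows that a combination of translates vanishes on an interval precisely when two real exponential sums have prescribed zeros, and the latter limits the number of such zeros. Existence, uniqueness, the exact support, the minimality of $2\nu+2$, the one-sided packets and the basis property each follow in a few lines. No Fourier transform, complex analysis, Markov property or Green's function is needed.
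\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian process (GP) regression recovers an unknown function from finitely many observations and quantifies the uncertainty of the result. It is a standard model in machine learning \citep{rasmussen2006}, spatial statistics \citep{stein1999} and computer experiments \citep{santner2003}. Its cost lies in the linear algebra: $n$ observations produce a dense $n\times n$ matrix, and a direct factorization of this matrix needs $\CalO(n^3)$ operations.

Many remedies, such as inducing points \citep{williams2001} and random features \citep{rahimi2007}, replace the matrix by an approximation. \citet{chen2022} found an exact remedy for one-dimensional Mat\'ern correlations with half-integer smoothness $\nu$. They proved that $2\nu+2$ translates of the correlation function can always be combined into a compactly supported function, which they named a \textit{kernel packet} (KP). In a basis of such functions, regression reduces to banded linear systems.

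The purpose of this work is to prove their theorem more simply. The main result is Theorem \ref{theo:main}, and we also prove all the accompanying theorems in Section 2 of \citet{chen2022}. The proposed proof has the following features.
\begin{itemize}
    \item It is self-contained, given the closed form of the half-integer Mat\'ern correlation. It uses two lemmas, each proved in one paragraph.
    \item One criterion decides whether a combination of translates vanishes on an interval, whether that interval lies outside the input points or between them. Necessity, sufficiency and the exact support are all read off from it.
    \item One-sided KPs and the basis property need no additional tool.
    \item Only the degree of the polynomial factor in the correlation is used. Smoothness and positive definiteness play no role.
\end{itemize}

Section \ref{subsec:review} fixes the notation, and Section \ref{subsec:existing} discusses the earlier proofs and the ideas that we borrow from them. The theory is stated in Section \ref{sec:theory}, and Section \ref{sec:algorithm} recovers the algorithm. Sections \ref{sec:extension} and \ref{sec:conc} discuss the scope of the argument. Appendix \ref{app:zeros} proves the classical zero bound that we need, and Appendix \ref{app:proofs} gives the remaining proofs.

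\subsection{A Review of GP Regression with Mat\'ern Correlations}\label{subsec:review}

The Mat\'ern correlation with smoothness $\nu>0$ and scale $\omega>0$ is
\begin{equation}\label{eq:matern}
    K(x,x')=\frac{2^{1-\nu}}{\Gamma(\nu)}\,(c|x-x'|)^{\nu}K_\nu(c|x-x'|),\qquad c:=\sqrt{2\nu}/\omega,
\end{equation}
with $K_\nu$ the modified Bessel function of the second kind. For a half-integer $\nu$, we write
\[
    m:=\nu+1/2,\qquad k:=2m+1=2\nu+2.
\]
In this case \eqref{eq:matern} has the closed form \citep[Equation 4.16]{rasmussen2006}
\begin{equation}\label{eq:closed}
    K(x,x')=P(|x-x'|)\,e^{-c|x-x'|},\qquad P \text{ a real polynomial of degree exactly } m-1.
\end{equation}
For instance, $P(t)=1$ when $\nu=1/2$, and $P(t)=1+ct$ when $\nu=3/2$.

Let $Y$ be a GP with mean $\mu$ and covariance $\sigma^2K$. Let $\BFZ$ collect its values at points $\BFX=(x_1,\ldots,x_n)$ with $x_1<\cdots<x_n$, observed under independent Gaussian noise of variance $\lambda\sigma^2\geq 0$. With $\BFK=[K(x_l,x_j)]_{l,j=1}^n$ and $\BFmu=(\mu(x_1),\ldots,\mu(x_n))^T$, the prediction at $x^*$ is given by
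\begin{align}
    \E[Y(x^*)|\BFZ]&=\mu(x^*)+K(x^*,\BFX)(\BFK+\lambda\BFI)^{-1}(\BFZ-\BFmu),\label{eq:mean}\\
    \Var[Y(x^*)|\BFZ]&=\sigma^2\left(1-K(x^*,\BFX)(\BFK+\lambda\BFI)^{-1}K(\BFX,x^*)\right).\label{eq:var}
\end{align}
The likelihood also involves $\log\det(\BFK+\lambda\BFI)$. The matrix $\BFK$ is positive definite, so the noiseless case $\lambda=0$ is included.

\subsection{Comparisons with Existing Proofs}\label{subsec:existing}

We know of three routes to the KP theorem. Table \ref{tab:comparison} lists what each of them requires.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|p{2.2cm}|p{3.2cm}|p{3.9cm}|p{4.3cm}|}
\hline
Approach & Property of $K$ used & Vanishing outside the input points & Exact support and lowest degree\\
\hline
Proposed & Closed form \eqref{eq:closed} & Taylor's formula for $P$ & The same formula and Rolle's theorem\\
\hline
Fourier & Spectral density and closed form & Two Paley--Wiener theorems, growth estimates & Splitting lemma, Rolle's theorem for a transposed system\\
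\hline
State space & Stochastic differential equation & Forward and backward Markov properties & Further arguments needed\\
\hline
Splines & Green's function of $(c^2-d^2/dx^2)^m$ & Generalized divided differences & Zero counting for Chebyshevian splines\\
\hline
\end{tabular}
\caption{Ingredients of the proofs of the KP theorem.\label{tab:comparison}}
\end{table}

\noindent\textbf{Fourier approach}: \citet{chen2022} derive the KP equations by asking that the Fourier transform of a packet be entire. They locate the support by a growth estimate in the complex plane and a Paley--Wiener theorem, and they use a second such theorem for one-sided KPs. A separate lemma excludes holes in the support. Several of our ingredients already occur in their work: that lemma uses the piecewise form $p(x)e^{-cx}+q(x)e^{cx}$, their rank computation uses Rolle's theorem, and their function $\gamma(z)$ is $g(iz)$ in our notation. Our observation is that, in a suitable basis, the coefficients of $p$ and $q$ are partial sums of the KP equations themselves. This makes the whole Fourier part unnecessary.

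\smallskip
\noindent\textbf{State space approach}: \citet{ding2024} construct KPs for processes driven by linear stochastic differential equations, which is a much wider class. Once the state space model is set up, a short computation with the two Markov properties gives a non-zero function that vanishes outside the input points. That computation does not give the exact support, the uniqueness or the lowest degree. They treat minimality separately, and another calculation is needed to reach the explicit Mat\'ern equations. Section \ref{sec:oscillating} shows that the Markov property alone cannot determine the lowest degree.

\smallskip
\noindent\textbf{Spline approach}: Obtaining a compact support from coefficients that annihilate a finite-dimensional function space is the classical construction of B-splines \citep{curry1966,jerome1976}, and our proof belongs to this tradition. After $K$ is identified as a Green's function, KPs can be recognized as exponential B-splines, and their properties follow from the theory of Chebyshevian splines \citep[Chapter 9]{schumaker2007}. For equally spaced points, the Mat\'ern case was worked out by \citet{ramani2006}. We avoid both the identification and the general theory, because we count the zeros of an exponential sum in place of those of a spline.

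\smallskip
\noindent\textbf{Other related work}: It is well known that \eqref{eq:closed} separates into $m$ products on each side of the diagonal. This semiseparable structure is used for fast computation, for example by \citet{paltorp2026} and by \citet[Appendix C.3]{choi2026}, who derive it from the binomial theorem. Our identity \eqref{eq:identity} is a form of the same separation.

\section{An Elementary Theory of Kernel Packets}\label{sec:theory}

This section derives the key identity and states the results, whose proofs are collected in Appendix \ref{app:proofs}. The theorems are those of \citet{chen2022}, with some statements merged. Except in Theorem \ref{theo:noKP}, $K$ is a Mat\'ern correlation with half-integer smoothness.

Given points $a_1<\cdots<a_s$ and real coefficients $A_1,\ldots,A_s$, we consider the pair of functions
\begin{equation}\label{eq:phi}
    \phi(x):=\sum_{j=1}^s A_jK(x,a_j),\qquad g(z):=\sum_{j=1}^s A_je^{a_jz},\qquad x,z\in\Real,
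\end{equation}
and we call $g$ the \textit{exponential sum} of $\phi$. We write $\ord_{z}f$ for the multiplicity of $z$ as a zero of $f$, so $\ord_z f\geq m$ means $f(z)=\cdots=f^{(m-1)}(z)=0$. The zero function has infinite order everywhere. The support $\supp\phi$ is the closure of $\{x:\phi(x)\neq0\}$.

\subsection{Existence and Characterization of Kernel Packets}\label{sec:KP}

\begin{definition}[\citealp{chen2022}]
A non-zero function $\phi$ as in \eqref{eq:phi} is a \textit{KP of degree $s$} if $\supp\phi=[a_1,a_s]$.
\end{definition}

The input points cut the real line into intervals $I_\tau:=(a_\tau,a_{\tau+1})$ for $\tau=0,\ldots,s$, where $a_0:=-\infty$ and $a_{s+1}:=+\infty$. We split $g$ into the contributions from the left and from the right of $I_\tau$:
\[
    g=L_\tau+R_\tau,\qquad L_\tau(z):=\sum_{j\leq\tau}A_je^{a_jz},\qquad R_\tau(z):=\sum_{j>\tau}A_je^{a_jz}.
\]
For $x\in I_\tau$, the closed form \eqref{eq:closed} gives
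\[
    \phi(x)=e^{-cx}\sum_{j\leq\tau}A_je^{ca_j}P(x-a_j)+e^{cx}\sum_{j>\tau}A_je^{-ca_j}P(-x+a_j).
\]
Expanding $P(x-a_j)$ and $P(-x+a_j)$ in powers of $a_j$ by Taylor's formula, we obtain
\begin{equation}\label{eq:identity}
    \phi(x)=e^{-cx}\sum_{l=0}^{m-1}\frac{(-1)^l}{l!}\,L_\tau^{(l)}(c)\,P^{(l)}(x)
    +e^{cx}\sum_{l=0}^{m-1}\frac{1}{l!}\,R_\tau^{(l)}(-c)\,P^{(l)}(-x),\qquad x\in I_\tau.
\end{equation}
The $2m$ functions of $x$ on the right are linearly independent, which leads to the following criterion.

\begin{lemma}\label{lem:criterion}
Let $0\leq\tau\leq s$, and let $J\subset I_\tau$ be a non-empty open interval. Then $\phi$ vanishes identically on $J$ if and only if $\ord_cL_\tau\geq m$ and $\ord_{-c}R_\tau\geq m$.
\end{lemma}

On the two unbounded intervals we have $L_0=R_s=0$ and $R_0=L_s=g$. Lemma \ref{lem:criterion} therefore shows that a compactly supported $\phi$ must satisfy
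\begin{equation}\label{eq:LE}
    \ord_cg\geq m\quad\text{and}\quad\ord_{-c}g\geq m,
\end{equation}
and, conversely, that \eqref{eq:LE} makes $\phi$ vanish on $I_0\cup I_s$. Written out, \eqref{eq:LE} is the system of $2m=k-1$ linear equations of \citet{chen2022}:
\[
    \sum_{j=1}^sA_ja_j^l\,e^{\delta ca_j}=0,\qquad l=0,\ldots,m-1,\quad\delta=\pm1.
\]

The only other fact we need is that an exponential sum with $r\geq1$ non-zero terms has at most $r-1$ real zeros (Lemma \ref{lem:zeros} in Appendix \ref{app:zeros}). It first determines the solutions of \eqref{eq:LE}.

\begin{theorem}\label{theo:solution}
For $s=k$, the solutions of \eqref{eq:LE} form a one-dimensional space, and a non-zero solution has no zero entry. This space does not change when all the points $a_j$ are shifted by the same amount.
\end{theorem}

Theorem \ref{theo:main} identifies these solutions with the KPs.

\begin{theorem}[Main theorem]\label{theo:main}
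Suppose that $\nu$ is a half-integer, $s=k=2\nu+2$, and $a_1<\cdots<a_k$ are arbitrary. Then $\supp\phi=[a_1,a_k]$ if and only if $(A_1,\ldots,A_k)$ is a non-zero solution of \eqref{eq:LE}. In particular, a KP on these points exists and is unique up to a non-zero factor.
\end{theorem}

\begin{remark}
For equally spaced points $a_j=(j-m-1)\Delta$, the solution of \eqref{eq:LE} can be seen at once: $g(z)=(\cosh\Delta z-\cosh\Delta c)^m$. The resulting KP is, up to scaling, the symmetric Mat\'ern B-spline of \citet{ramani2006}.
\end{remark}

The next theorem shows that the assumption on $\nu$ cannot be dropped. No other result depends on it.

\begin{theorem}\label{theo:noKP}
No KP of any degree exists for a Mat\'ern correlation \eqref{eq:matern} whose smoothness is not a half-integer, or for a Gaussian correlation $\exp(-|x-x'|^2/\omega)$.
\end{theorem}

The number of points cannot be reduced either.

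\begin{theorem}\label{theo:degree}
If $s<k$ and $\phi$ has a compact support, then $A_1=\cdots=A_s=0$. Hence $2\nu+2$ is the lowest degree of a KP.
\end{theorem}

\subsection{One-sided Kernel Packets}\label{sec:onesided}

Near the two ends of a data set we use fewer than $k$ points and ask $\phi$ to vanish on one side only. Let $m+1\leq s\leq 2m$. The function $\phi$ is a \textit{right-sided KP} if its support is $[a_1,+\infty)$, and a \textit{left-sided KP} if its support is $(-\infty,a_s]$. In our notation, the two systems proposed by \citet{chen2022} are
\begin{align}
    \ord_{-c}g&\geq m,&\ord_{c}g&\geq s-m-1,\label{eq:right}\\
    \ord_{c}g&\geq m,&\ord_{-c}g&\geq s-m-1.\label{eq:left}
\end{align}
Each consists of $s-1$ equations, and each would become \eqref{eq:LE} at $s=k$. For this reason the same proof applies.

\begin{theorem}\label{theo:onesided}
Let $m+1\leq s\leq 2m$. The conclusions of Theorem \ref{theo:solution} hold for each of the systems \eqref{eq:right} and \eqref{eq:left}. Every non-zero solution of \eqref{eq:right} gives a right-sided KP, and every non-zero solution of \eqref{eq:left} gives a left-sided KP.
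\end{theorem}

\subsection{The Basis of Kernel Packets}\label{sec:basis}

Take data points $x_1<\cdots<x_n$ with $n\geq k$. For $j=1,\ldots,n$, build $\phi_j$ on the points $\{x_l:|l-j|\leq m,\ 1\leq l\leq n\}$ from any non-zero solution of
\begin{enumerate}
    \item system \eqref{eq:left} if $j\leq m$, so that $\supp\phi_j=(-\infty,x_{j+m}]$;
    \item system \eqref{eq:LE} if $m<j\leq n-m$, so that $\supp\phi_j=[x_{j-m},x_{j+m}]$;
    \item system \eqref{eq:right} if $j>n-m$, so that $\supp\phi_j=[x_{j-m},+\infty)$.
\end{enumerate}

\begin{theorem}\label{theo:basis}
The functions $\phi_1,\ldots,\phi_n$ form a basis of $\CalK:=\operatorname{span}\{K(\cdot,x_l)\}_{l=1}^n$.
\end{theorem}

Each $\phi_j$ is continuous, so it vanishes at the finite endpoints of its support. Consequently, at most $2m$ entries of $\BFphi(x):=(\phi_1(x),\ldots,\phi_n(x))^T$ are non-zero at any $x$.

\section{The Kernel Packet Algorithm}\label{sec:algorithm}

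For completeness, we recall how the algorithm of \citet{chen2022} follows from these results. Operations are counted in exact arithmetic, with one operation per exponential. Let the $j$th column of $\BFA$ hold the coefficients of $\phi_j$, and let $\BFPhi:=[\phi_j(x_l)]_{l,j=1}^n$. Then $K(x,\BFX)\BFA=\BFphi^T(x)$, and therefore
\begin{equation}\label{eq:factor}
    \BFK\BFA=\BFPhi,\qquad(\BFK+\lambda\BFI)\BFA=\BFPhi+\lambda\BFA=:\BFB.
\end{equation}
The $(l,j)$ entry of $\BFA$ is zero for $|l-j|>m$ by construction. That of $\BFPhi$ is zero for $|l-j|\geq m$, by the supports listed in Section \ref{sec:basis}. Theorem \ref{theo:basis} makes $\BFA$ invertible, and so $\BFB$ is invertible too. The quantities needed in \eqref{eq:mean}, \eqref{eq:var} and the likelihood are
\[
    (\BFK+\lambda\BFI)^{-1}=\BFA\BFB^{-1},\qquad
    \log\det(\BFK+\lambda\BFI)=\log|\det\BFB|-\log|\det\BFA|.
\]

One column of $\BFA$ and of $\BFPhi$ costs $\CalO(k^3)$ operations, and banded Gaussian elimination costs $\CalO(k^2n)$ \citep[Section 4.3]{golub2013}. The total is $\CalO(\nu^3n)$ time and $\CalO(\nu n)$ storage. For equally spaced points, shift invariance lets all interior columns share one computation, which lowers the time to $\CalO(\nu^2n+\nu^4)$.

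The second term of \eqref{eq:mean} has the form \eqref{eq:phi}, with coefficient vector $\BFA\BFB^{-1}(\BFZ-\BFmu)$. The numbers $L_\tau^{(l)}(c)$ and $R_\tau^{(l)}(-c)$ are running sums in $\tau$, so the two polynomials in \eqref{eq:identity} can be tabulated for all intervals in $\CalO(\nu^2n)$ time and $\CalO(\nu n)$ storage. A binary search and Horner's rule then evaluate this term at a new point in $\CalO(\nu+\log n)$ time. The full grid and sparse grid algorithms of \citet{chen2022} apply \eqref{eq:factor} in each coordinate, and they carry over unchanged.

\section{Possible Extensions}\label{sec:extension}

\subsection{Other Polynomial Factors}

The proofs of Lemma \ref{lem:criterion} and Theorems \ref{theo:solution}, \ref{theo:main} and \ref{theo:degree}--\ref{theo:basis} use nothing about $K$ beyond \eqref{eq:closed}. These results therefore hold for every real polynomial $P$ of degree $m-1$, with the same coefficients $A_j$. For example, $\partial K/\partial\omega$ has the form \eqref{eq:closed} with a polynomial of degree $m$, so it has KPs of degree $2\nu+4$. This recovers the generalized KPs that \citet{zou2023} use for likelihood gradients.

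\subsection{Oscillating Correlations}\label{sec:oscillating}

The zero count works because $c$ is real, and this restriction is genuine. The stationary solution of $Y''+2Y'+2Y=W$, with $W$ a white noise, has correlation $\kappa(t)=e^{-|t|}(\cos t+\sin|t|)$. Like the Mat\'ern-$3/2$ process, it has a two-dimensional Markov state. Since $\kappa(t+\pi)=-e^{-\pi}\kappa(t)$ for $t\geq0$, the even function
\[
    \kappa(x+\pi)+2\cosh(\pi)\,\kappa(x)+\kappa(x-\pi)
\]
vanishes for $|x|\geq\pi$, while its value at the origin is $2\sinh\pi\neq0$. Three points thus give a compact support here, whereas Mat\'ern-$3/2$ always needs five. A lower bound of $2m+1$ points for state space models of order $m$, as in \citet{ding2024}, must therefore involve some restriction on the model or on the points.

\section{Conclusions and Discussion}\label{sec:conc}

We have derived the theory of kernel packets for half-integer Mat\'ern correlations from the identity \eqref{eq:identity} and a count of real zeros. The identity turns each question about supports into one about the zeros of exponential sums at $\pm c$, and Rolle's theorem answers it.

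Two matters beyond the theorems of \citet{chen2022} are not addressed here. The spline approach also shows that a Mat\'ern KP keeps a constant sign inside its support, by an argument that uses the smoothness of $K$. In addition, our results concern exact arithmetic and say nothing about the conditioning of \eqref{eq:LE} or \eqref{eq:factor}.

\appendix
\bigskip
\begin{center}
    \LARGE\textbf{Appendix}
\end{center}

\section{Real Zeros of Exponential Sums}\label{app:zeros}

The following bound is a weak form of Descartes' rule of signs. Both the statement and its proof are classical; see \citet{laguerre1883} and \citet[Part Five, Chapter 1]{polya1976}.

\begin{lemma}\label{lem:zeros}
Let $r\geq1$, let $b_1,\ldots,b_r$ be distinct real numbers, and let $B_1,\ldots,B_r$ be non-zero real numbers. Then $f(z)=\sum_{j=1}^rB_je^{b_jz}$ has at most $r-1$ real zeros, counted with multiplicity.
\end{lemma}

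\begin{proof}
We use induction on $r$, the case $r=1$ being clear. If $f$ has at least $r\geq 2$ zeros, then so does $e^{-b_1z}f(z)$. Differentiation lowers each multiplicity by one, and Rolle's theorem supplies a new zero between consecutive distinct zeros. Hence the derivative $\sum_{j=2}^r(b_j-b_1)B_je^{(b_j-b_1)z}$ has at least $r-1$ zeros. It has $r-1$ non-zero terms, which contradicts the induction hypothesis.
\end{proof}

\section{Technical Proofs}\label{app:proofs}

\subsection{The Vanishing Criterion}

\begin{proof}[Proof of Lemma \ref{lem:criterion}]
Write \eqref{eq:identity} as $\phi(x)=p(x)e^{-cx}+q(x)e^{cx}$, where $p$ and $q$ are polynomials of degree less than $m$. The polynomials $P,P',\ldots,P^{(m-1)}$ have degrees $m-1,\ldots,0$ and so are linearly independent. Thus the two order conditions are equivalent to $p=q=0$, which implies $\phi=0$ on $J$. Conversely, if $\phi=0$ on $J$, then $q(x)e^{2cx}=-p(x)$ on $J$. Differentiating $m$ times gives $(d/dx+2c)^mq=0$. Since $c\neq0$, the operator $d/dx+2c$ preserves the degree of a non-zero polynomial. Hence $q=0$, and then $p=0$.
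\end{proof}

\subsection{Solution Spaces and Supports}

\begin{proof}[Proof of Theorem \ref{theo:solution}]
There are $s-1$ homogeneous equations in $s$ unknowns, so a non-zero solution exists. For any non-zero solution, $g$ has at least $s-1$ real zeros, so Lemma \ref{lem:zeros} forces all $s$ coefficients to be non-zero. Two independent solutions could be combined into a non-zero solution with $A_1=0$, so the space is one-dimensional. Shifting the points by $t$ multiplies $g(z)$ by $e^{tz}$, which changes no order of vanishing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
By Lemma \ref{lem:criterion} with $\tau=0$ and $\tau=k$, the function $\phi$ vanishes outside $[a_1,a_k]$ if and only if \eqref{eq:LE} holds. It remains to show that a non-zero solution leaves no hole in the support. Suppose that $\phi$ vanishes on a non-empty open subinterval of $I_\tau$, where $1\leq\tau\leq2m$. Lemma \ref{lem:criterion} gives $\ord_cL_\tau\geq m$ and $\ord_{-c}R_\tau\geq m$. Since $L_\tau=g-R_\tau$ and $\ord_{-c}g\geq m$, we also have $\ord_{-c}L_\tau\geq m$. Thus $L_\tau$ has at least $2m$ real zeros. By Theorem \ref{theo:solution} it has exactly $\tau$ non-zero terms, with $1\leq\tau\leq 2m$, and this contradicts Lemma \ref{lem:zeros}. Hence the closed set $\supp\phi$ contains $I_1,\ldots,I_{k-1}$ and equals $[a_1,a_k]$. Existence and uniqueness now follow from Theorem \ref{theo:solution}.
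\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:degree}]
A compact support implies \eqref{eq:LE} by Lemma \ref{lem:criterion}. Then $g$ has at least $2m$ real zeros and at most $2m$ terms, so all its coefficients vanish by Lemma \ref{lem:zeros}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:onesided}]
Each system has $s-1$ equations and prescribes $s-1$ real zeros of $g$, so the proof of Theorem \ref{theo:solution} applies word for word. Take a non-zero solution of \eqref{eq:right}. Lemma \ref{lem:criterion} gives $\phi=0$ on $I_0$. The exclusion of holes in the proof of Theorem \ref{theo:main} used only that $\ord_{-c}g\geq m$, that all $A_j$ are non-zero, and that $1\leq\tau\leq2m$. Since $s\leq2m$, it now covers all of $I_1,\ldots,I_s$, and so $\supp\phi=[a_1,+\infty)$. The reflection $x\mapsto-x$, $a_j\mapsto-a_j$ replaces $g(z)$ by $g(-z)$ and yields the statement for \eqref{eq:left}.
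\end{proof}

\subsection{The Basis Property}

\begin{proof}[Proof of Theorem \ref{theo:basis}]
Since $\dim\CalK\leq n$, it suffices to show that $f=\sum_{i\geq j}\xi_i\phi_i$ is not the zero function when $\xi_j\neq0$. If $j>m$, then $f=\xi_j\phi_j$ on $(x_{j-m},x_{j-m+1})$, and this interval lies in $\supp\phi_j$.

Now let $j\leq m$, and let $g_i$ be the exponential sum of $\phi_i$. The sum $g_j$ has $j+m$ non-zero terms and $\ord_cg_j\geq m$, so Lemma \ref{lem:zeros} gives $\ord_{-c}g_j<j$. For $i>j$, the defining equations give $\ord_{-c}g_i\geq\min(i-1,m)\geq j$. The exponential sum $\sum_{i\geq j}\xi_ig_i$ of $f$ therefore has order less than $j\leq m$ at $-c$. By Lemma \ref{lem:criterion} with $\tau=0$, the function $f$ does not vanish identically on $(-\infty,x_1)$.
\end{proof}

\subsection{Correlations without Kernel Packets}

For real $\alpha$, let $u_\alpha(t):=t^\alpha K_\alpha(t)$. We use the following standard facts \citep[Sections 10.25, 10.27, 10.29 and 10.30]{olver2010}. The function $u_\alpha$ is positive and real analytic on $(0,\infty)$, it satisfies $u_{\alpha-1}(t)=-u_\alpha'(t)/t$, and as $t\downarrow0$,
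\begin{equation}\label{eq:bessel}
    u_0(t)\sim-\log t,\qquad u_\alpha(t)\sim2^{-\alpha-1}\Gamma(-\alpha)\,t^{2\alpha}\quad\text{for }\alpha<0.
\end{equation}
The proof below shows that $u_\nu$ can extend analytically across the origin only for half-integer $\nu$. This fact is known; see \citet[Lemma A17]{tan2026} for a more general statement. The Gaussian case is handled as in \citet{chen2022}.

\begin{proof}[Proof of Theorem \ref{theo:noKP}]
For a Gaussian correlation, $\phi$ is analytic on $\Real$, so a compact support forces $\phi=0$.

Suppose that the correlation \eqref{eq:matern} has a KP $\phi$. After rescaling and discarding zero terms, we may assume that $c=1$ and $A_s\neq0$. On $(a_s,\infty)$, the function $\phi$ is analytic and eventually zero, hence zero. Therefore
\[
    A_su_\nu(t)=-\sum_{j<s}A_ju_\nu(t+a_s-a_j),\qquad t>0.
\]
The right side is analytic near $t=0$, so $u_\nu$ is a convergent power series for small $t>0$. Let $\alpha:=\nu-\lceil\nu\rceil\in(-1,0]$. Applying the recurrence $\lceil\nu\rceil$ times shows that, for small $t>0$, $u_\alpha$ is a convergent power series divided by an integer power of $t$. Hence $u_\alpha(t)\sim Ct^N$ for some integer $N$ and some $C\neq0$. By \eqref{eq:bessel}, this requires $\alpha=-1/2$, so $\nu$ is a half-integer.
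\end{proof}

\end{document}
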